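\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\def\epsilon{\varepsilon}
\def\phi{\varphi}
\title{Softmax Routing with Suppressed Experts:\\Exact Recovery Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under softmax gradient flow, an expert with small initial probability $\epsilon$ can take a long time to regain a fixed probability. Xu, Deng, and Zeng estimate this time by assuming two-sided power bounds on the normal velocity along the unknown trajectory. For their fixed-expert square-loss model, we remove the assumption and determine the order of the recovery time for every expert matrix and target. An expert that is not needed for optimality stays at probability $O(\epsilon)$. A needed expert reaches each sufficiently small threshold in time $\Theta(\epsilon^{-\alpha}\log^\kappa(1/\epsilon))$, with $\alpha$ and $\kappa$ given explicitly by three geometric counts. In the nondegenerate case $\alpha=(n-1)/k$, where $k$ of the other $n-1$ experts support their best mixture. When no ties occur, we also obtain the leading constant, for any proper set of suppressed experts and all but finitely many thresholds. For arbitrary bounded gradient signals, the fastest possible recovery has order $\epsilon^{-1/H_{n-1}}$, where $H_{n-1}$ is a harmonic number. Logarithmic recovery therefore requires unbounded gradients.
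\end{abstract}

\noindent\textbf{Keywords:} mixture of experts, softmax gradient flow, recovery time, strict complementarity, saddle-to-saddle dynamics

\section{Introduction}

A mixture-of-experts router can give almost no probability to an expert that later turns out to be useful. The gradient of that expert's logit is proportional to its probability, so the mistake is corrected slowly. Let $T_\theta(\epsilon)$ be the time needed to raise the probability $x=p_j$ from $\epsilon$ to a fixed threshold $\theta$.

Xu, Deng, and Zeng \cite{xu} write the motion as $\dot x=x(1-x)^2\Gamma_j$. Their main recovery result \cite[Theorem 5.2]{xu} assumes that $\Gamma_j\asymp x^\alpha$ along the whole path, uniformly in $\epsilon$. It concludes that $T_\theta\asymp\epsilon^{-\alpha}$ if $\alpha>0$ and $T_\theta\asymp\log(1/\epsilon)$ if $\alpha=0$. The exponent is thus an input, and its various values are realized by constructed fields. Three questions remain. Which exponent does a given set of experts produce? Does the assumed bound hold along square-loss trajectories? Which exponents are possible with bounded gradients?

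\paragraph{Main results}
Consider the best mixture of the experts other than $j$. Let $k$ count the experts it uses, $m$ the experts that are strictly unfavorable at it, and $b$ the experts that are neutral to first order but belong to no best mixture. A linear program determines $k$ when the best mixture is not unique. If expert $j$ is needed for optimality, then for all sufficiently small fixed $\theta$,
\begin{equation}\label{eq:intro}
T_\theta(\epsilon)\asymp
\begin{cases}
\epsilon^{-1-(2m+b)/(2k+b)},&m<k,\\
\epsilon^{-2}\,(\log(1/\epsilon))^{b/(2k+b)},&m=k,\\
\epsilon^{-1-m/k},&m>k.
\end{cases}
\end{equation}
If it is not needed, it does not recover (Theorem~\ref{thm:main}). There is no hypothesis on the trajectory and no general-position assumption. Whenever $m+b\ge1$, the suppressed probability first \emph{falls} to order $1/T_\theta\ll\epsilon$. The hypothesis of \cite[Theorem 5.2]{xu}, which forces $x$ to increase, fails in all these cases.

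Section~\ref{sec:cascade} treats larger thresholds and several suppressed experts, under a finite list of no-tie conditions. The router then visits a sequence of stationary points. If $n_0$ experts are initially unsuppressed, a visit to a point with $k_\ell$ active experts lasts $(M_\ell+o(1))\epsilon^{-n_0/k_\ell}$, with $M_\ell$ explicit.

Section~\ref{sec:signals} returns to the arbitrary signals allowed in \cite{xu}. Put $H_{n-1}=1+\frac12+\dots+\frac1{n-1}$. Bounded signals need time $\Omega(\epsilon^{-1/H_{n-1}})$, and this is sharp. The same estimate improves the probability floor of \cite[Theorem 4.2]{xu}, for experts trained at rate $\eta$, from order $e^{-C/\eta}$ to order $\eta^{H_{n-1}}$.

\subsection{Related work}

\paragraph{Slow escape in softmax policy gradient}
Mei et al.\ \cite{mei} prove convergence rates through a non-uniform \L{}ojasiewicz inequality, and the last step of our main proof uses an inequality of that type. Slow escape from suboptimal vertices is studied in \cite{gravity,li,osband}. The closest result is due to Wang, Chen, Li, and Ding \cite{wang}. They consider a linear objective with unique best and second-best actions, and the same initial states as ours. They show that the best action's probability drops to $O(\epsilon^{n-1})$ and that $\Omega(\epsilon^{-(n-1)})$ gradient steps are needed. This is a discrete-time, linear counterpart of our lower bound for $k=1$, $m=n-2$. The square loss also has plateaus at mixtures and experts that are neutral only to first order, and \eqref{eq:intro} accounts for both.

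\paragraph{Reciprocal coordinates}
Conservation of the logit sum is standard and is central to \cite{wang}. The variables $e^{-q_i}$ appear in a Lyapunov function of Varre, Rofin, and Flammarion \cite{varre}. Bengio, Metger, and Baum \cite[Appendix A]{bengio} combine the conserved sum with the integral of the reciprocal normalizer to prove convergence for linear objectives. Lemma~\ref{lem:clock} collects these known devices. Our main task is to find the exact growth of the normalizer.

\paragraph{Saddle-to-saddle limits}
The piecewise linear path in Section~\ref{sec:cascade} is of the type found for inverse scale space flows \cite{burger}, diagonal linear networks \cite{pesme}, and mirror flows, including those on the simplex \cite{berthier}. In those limits the stages share one time scale. Here the path appears only after a state-dependent change of time, and each stage has its own power of $\epsilon$.

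\section{Problem setup and preliminaries}

\subsection{Routing flow and recovery time}

Let $n\ge2$, and let $\Sigma$ be the probability simplex in $\R^n$. For an index set $I$, write $\Sigma_I$ for the face of vectors supported in $I$, and $p(I)=\sum_{i\in I}p_i$. The expert outputs $E_i\in\R^d$ are the rows of $E$, and $y\in\R^d$ is the target. Set
\[
f(p)=\tfrac12\|E^\top p-y\|^2,\qquad g=\nabla f(p),\qquad \bar g=\ip pg .
\]
With $p=\operatorname{Softmax}(q)$ and $J=\operatorname{diag}(p)-pp^\top$, the logit gradient flow is
\begin{equation}\label{eq:flow}
\dot q_i=-(Jg)_i=-p_i(g_i-\bar g).
\end{equation}
The induced flow $\dot p=-J^2g$ is defined on all of $\Sigma$, preserves supports, and satisfies
\begin{equation}\label{eq:diss}
\tfrac{d}{dt}f(p)=-\|Jg\|^2 .
\end{equation}
A point is stationary exactly when $g_i=\bar g$ on its support, that is, when it minimizes $f$ on the face of its support.

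Fix $j$ and positive weights $(w_i)_{i\ne j}$ with sum one. Unless stated otherwise,
\begin{equation}\label{eq:init}
p_j(0)=\epsilon,\qquad p_i(0)=(1-\epsilon)w_i\quad(i\neq j).
\end{equation}
Write $x=p_j$, $K=(1-\epsilon)/\epsilon$, $W=\prod_iw_i$, and $T_\theta=\inf\{t:x(t)\ge\theta\}$. Asymptotic statements refer to $\epsilon\downarrow0$ with all other data fixed. Positive constants $c,C$ do not depend on $\epsilon$ or on time.

\subsection{Reciprocal coordinates and a second clock}

Define
\[
u_i=e^{-q_i},\qquad Z=\sum_i\frac1{u_i},\qquad \tau=\int_0^t\frac{dt}{Z}.
\]
A prime denotes $d/d\tau$. Under \eqref{eq:init} we shift the logits so that $u_j(0)=K$ and $u_i(0)=1/w_i$ for $i\ne j$. Then $\prod_iu_i(0)=K/W$.

\begin{lemma}[Reciprocal dynamics]\label{lem:clock}
For any locally integrable signal $g(t)$ in \eqref{eq:flow},
\[
p_iu_i=1/Z,\qquad u_i'=g_i-\bar g,\qquad \textstyle\prod_iu_i\text{ is constant}.
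\]
If $g$ is bounded, then $\tau\to\infty$ as $t\to\infty$.
\end{lemma}

\begin{proof}
We have $\dot u_i=u_ip_i(g_i-\bar g)$ and $\sum_i\dot q_i=0$. If $g$ and $\tau$ were bounded, the $u_i$ would be bounded above. Their product is constant, so they would be bounded away from zero too. Then $Z$ would be bounded and $\tau$ unbounded, a contradiction.
\end{proof}

Given $\pi\in\Sigma$, we center the problem at $z=E^\top\pi$:
\begin{equation}\label{eq:center}
\begin{gathered}
v_i=E_i-z,\qquad a_i=\ip{v_i}{z-y},\qquad r=E^\top p-z=\textstyle\sum_ip_iv_i,\\
\phi=f(p)-f(\pi)=\ip ap+\tfrac12\|r\|^2,\qquad h=\ip ap+\|r\|^2,\qquad V=\ip\pi u .
\end{gathered}
\end{equation}
Note that $h=O(\|r\|)$, because $\ip ap=\ip r{z-y}$. Expanding $g_i-\bar g=\ip{v_i-r}{r+z-y}$ gives
\begin{equation}\label{eq:basic}
u_i'=a_i+\ip{v_i}r-h,\qquad V'=-h,\qquad V\ge\min_iu_i\ge1/Z .
\end{equation}

\begin{lemma}[Comparison with a fixed mixture]\label{lem:compare}
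For every $\pi\in\Sigma$, we have $\phi(\tau)\le V(0)/\tau$. If $\pi$ minimizes $f$ on $\Sigma$, then also $\ip{p(\tau)}{u(0)}\le(n+3)V(0)$ for all $\tau$.
\end{lemma}

\begin{proof}
Since $\phi$ is nonincreasing and $\phi\le h$, we get $\tau\phi(\tau)\le\int_0^\tau h\le V(0)$. If $\pi$ is a minimizer, then $a\ge0$. Hence $\|r(\tau)\|^2\le2V(0)/\tau$ and $\int_0^\tau\|r\|^2\le V(0)$. Integrate the first identity in \eqref{eq:basic} and pair it with $p(\tau)$. By Cauchy--Schwarz,
\[
\frac nZ=\ip p{u(0)}+\tau\ip ap+\Big\langle r(\tau),\int_0^\tau r\Big\rangle-\int_0^\tau h
\ge\ip p{u(0)}-(\sqrt2+1)V(0).
\]
Finally, $1/Z\le V\le V(0)$ because $h\ge0$.
\end{proof}

Both lemmas apply from any starting time and within any face. In particular, a trajectory with support $I$ approaches the minimizers of $f$ on $\Sigma_I$.

\section{Recovery exponents with arbitrary fixed experts}\label{sec:main}

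\subsection{Classification by three counts}

Let $z$ be the projection of $y$ onto $\operatorname{conv}\{E_i:i\ne j\}$, and use the notation \eqref{eq:center}. Then $a_i\ge0$ for $i\ne j$. Put $\gamma=-a_j$. The inequality $\gamma>0$ holds exactly when every minimizer of $f$ uses expert $j$.

Let $\mathcal P=\{\pi\in\Sigma:\pi_j=0,\ E^\top\pi=z\}$, and let $F$ be the union of the supports of its elements. Let $S\subseteq F$ be the union of the supports of the solutions of
\begin{equation}\label{eq:lp}
\min_{\pi\in\mathcal P}\ \sum_{i\ne j}\pi_i/w_i .
\end{equation}
We have $a_i=0$ on $F$. The other indices $i\neq j$ fall into the sets
\[
N=F\setminus S,\qquad L=\{i\ne j:a_i>0\},\qquad B=\{i\ne j:a_i=0\}\setminus F .
\]
With $k=|S|$, $m=|L|$, and $b=|B|$, define
\[
\alpha=1+\max\Big\{\frac mk,\frac{2m+b}{2k+b}\Big\},\qquad
\kappa=\begin{cases}b/(2k+b),&m=k,\\0,&m\ne k.\end{cases}
\]

\begin{theorem}[Recovery time for every expert geometry]\label{thm:main}
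Let $E$, $y$, $j$, and $w$ be arbitrary.
\begin{enumerate}
\item If $\gamma\le0$, then $\sup_tp_j(t)\le C\epsilon$.
\item If $\gamma>0$, then $\theta_*:=\inf\{p_j:p\text{ stationary},\ \phi(p)\le0,\ p_j>0\}$ is positive, and for every $\theta\in(0,\theta_*)$,
\[
T_\theta(\epsilon)\asymp\epsilon^{-\alpha}\big(\log(1/\epsilon)\big)^\kappa .
\]
The lower bound holds for every $\theta\in(0,1)$. At some time before recovery, $p_j\asymp\epsilon^\alpha(\log(1/\epsilon))^{-\kappa}$.
\end{enumerate}
\end{theorem}

If $N$ and $B$ are empty, then $\alpha=(n-1)/k$ and $\kappa=0$.

For an example, take the triangle $E_1=(0,0)$, $E_2=(1,0)$, $E_3=(0,1)$ of \cite{xu}, and suppress expert $2$. The targets $(0.35,0.2)$, $(0.35,0)$, and $(0.35,-0.2)$ give the orders $\epsilon^{-1}$, $\epsilon^{-4/3}$, and $\epsilon^{-2}$. With the middle target, adding an expert at $(-1,0)$ gives $\epsilon^{-2}(\log(1/\epsilon))^{1/3}$.

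Every triple with $k\ge1$ and $k+m+b\le n-1$ occurs in the plane. Take $y=E_j=(-1,0)$, put $m$ experts at $(1,0)$ and $b$ at $(0,1)$, and put the rest at the origin. Among those at the origin, let exactly $k$ share the largest weight.

The idea of the proof is that $u_j$ decreases from $K$ at speed close to $\gamma$, so recovery occurs near $\tau=K/\gamma$. Meanwhile the coordinates in $L\cup B$ can grow. The conserved product then makes those in $S$ shrink, which increases $Z=dt/d\tau$. We assume $\gamma>0$ in the four lemmas below.

\subsection{The waiting phase}

Fix a solution $\pi$ of \eqref{eq:lp} with support $S$, and let $V=\ip\pi u$. The Goldman--Tucker theorem \cite{gt} states that every solvable linear program has a strictly complementary primal--dual optimal pair. It provides $\xi_0\in\R^d$, independent of $K$, such that
\[
\mu_i:=u_i(0)-\ip{v_i}{\xi_0}-V(0)
\]
is zero on $S$ and positive on $N\cup B\cup L$. Also $\mu_j=K+O(1)$. With $\xi=\xi_0+\int_0^\tau r$, equation \eqref{eq:basic} integrates to
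\begin{equation}\label{eq:rep}
u_i=\mu_i+a_i\tau+\ip{v_i}\xi+V .
\end{equation}

\begin{lemma}[Pointwise estimates]\label{lem:point}
At all times,
\begin{gather}
1/Z\le u_i\le CV\ \ (i\in S),\qquad u_i\le C(1+V)\ \ (i\in F),\label{eq:pa}\\
1-p(F)\le C(\|r\|+x),\label{eq:pb}\\
V+p(N)\le C/Z+C(1+V)(\|r\|+x),\label{eq:pc}\\
|k/(VZ)-1|\le C\big(\|r\|+1-p(S)\big).\label{eq:pd}
\end{gather}
\end{lemma}

\begin{proof}
On $S$ we have $u_i\le V/\pi_i$. If $\tilde\pi\in\mathcal P$ has support $F$, then \eqref{eq:rep} gives $\ip{\tilde\pi}u=\ip{\tilde\pi}\mu+V$. This proves \eqref{eq:pa}.

The set $F$ indexes the experts on the smallest face of $\operatorname{conv}\{E_i:i\ne j\}$ containing $z$. Faces of polytopes are exposed, so some $\omega$ has $\ip{v_i}\omega=0$ on $F$ and $\ip{v_i}\omega\ge1$ on $B\cup L$. Then $\ip r\omega\ge p(B\cup L)-Cx$, which proves \eqref{eq:pb}.

For $I\in\{S,F\}$, let $\xi_I$ be the projection of $\xi$ onto $\operatorname{span}\{v_i:i\in I\}$. By \eqref{eq:rep} and \eqref{eq:pa}, $\|\xi_S\|\le CV$ and $\|\xi_F\|\le C(1+V)$. Multiplying \eqref{eq:rep} by $p_i$ and summing over $I$ gives
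\[
\frac{|I|}Z=\sum_{i\in I}\mu_ip_i+Vp(I)+\Big\langle\sum_{i\in I}p_iv_i,\xi_I\Big\rangle .
\]
Moreover $\|\sum_{i\in I}p_iv_i\|\le\|r\|+C(1-p(I))$. The choice $I=F$, together with \eqref{eq:pb}, gives \eqref{eq:pc}. The choice $I=S$ gives \eqref{eq:pd}.
\end{proof}

For $\delta\in(0,\frac12]$, put
\[
\tau_\delta=\frac{(1-\delta)K}\gamma,\qquad \sigma(\tau)=1+\int_0^\tau\frac{d\tau}Z,\qquad \nu=\frac1{2n-2}.
\]
Constants that may depend on $\delta$ carry a subscript. Each statement holds for $K$ large in terms of $\delta$.

\begin{lemma}[Uniform control before recovery]\label{lem:wait}
On $[0,\tau_\delta]$ we have $V\le C_\delta$, $x\le C_\delta/K$, $\|r\|\le C_\delta(1+\tau)^{-1/2}$, $\|\xi\|^2\le C\sigma$, and
\begin{equation}\label{eq:linear}
u_i'=a_i+O_\delta\big((1+\tau)^{-1/2}\big),\qquad u_i=u_i(0)+a_i\tau+O_\delta\big(\sqrt{1+\tau}\big).
\end{equation}
If $m+b\ge1$, then also
\begin{equation}\label{eq:VZ}
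1/Z+|k/(VZ)-1|\le C_\delta(1+\tau)^{-\nu}.
\end{equation}
\end{lemma}

\begin{proof}
Work on the maximal initial part of $[0,\tau_\delta]$ where $u_j\ge\delta K/2$. There $x=1/(Zu_j)\le2V/(\delta K)$ and $V'=-h\le\gamma x$. Gronwall's inequality gives $V\le V(0)e^{2/\delta}$, so $x\le C_\delta/K\le C_\delta/(1+\tau)$. By Lemma~\ref{lem:compare},
\[
\tfrac12\|r\|^2\le\phi+\gamma x\le V(0)/\tau+C_\delta/(1+\tau).
\]
Since $r$ is bounded, this proves the estimate for $r$, and \eqref{eq:linear} follows from \eqref{eq:basic}. In particular $u_j\ge\delta K-C_\delta\sqrt K>\delta K/2$. The maximal interval is therefore all of $[0,\tau_\delta]$.

On this interval $\mu_i+a_i\tau\ge0$ for every $i$, including $j$. Hence \eqref{eq:rep} gives
\[
\tfrac12(\|\xi\|^2)'=\sum_ip_i\ip{v_i}\xi\le\sum_ip_iu_i=n/Z,
\]
and so $\|\xi\|^2\le C\sigma$.

If $m+b\ge1$, some $i\ne j$ lies outside $F$. Conservation of the product and \eqref{eq:pb} give
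\[
Z^{-(n-1)}=\frac K{Wu_j}\prod_{i\ne j}p_i\le C_\delta\big(1-p(F)\big)\le C_\delta(1+\tau)^{-1/2}.
\]
Now \eqref{eq:pc} gives $p(N)\le C_\delta(1+\tau)^{-\nu}$, and \eqref{eq:pd} yields \eqref{eq:VZ}.
\end{proof}

\subsection{Growth of the normalizer}

\begin{lemma}[Order of the normalizer]\label{lem:growth}
There is $\bar\tau\ge2$, independent of $K$, such that $Z\asymp1$ on $[0,\bar\tau]$ and
\[
1/V\asymp Z\asymp\tau^{\alpha-1}(\log\tau)^\kappa\qquad\text{on }[\bar\tau,\tau_{1/2}].
\]
\end{lemma}

\begin{proof}
On $[0,\tau_\delta]$ we have $1\le u_j\le2K$, so $\prod_{i\ne j}u_i\ge1/2$. On a fixed bounded interval, the coordinates $i\ne j$ are bounded above, hence also away from zero. Thus $Z\asymp1$ there.

Suppose $m=b=0$. Then \eqref{eq:pa} gives $\frac12\le CV^k(1+V)^{|N|}$, so $V\ge c$. Once $\tau$ exceeds a constant depending on $\delta$, the last term of \eqref{eq:pc} is at most $V/2$. From then until $\tau_\delta$,
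\begin{equation}\label{eq:flat}
1/V\le Z\le C/V\le C .
\end{equation}
With $\delta=\frac12$ and Lemma~\ref{lem:wait}, this proves the claim, since $\alpha=1$ and $\kappa=0$.

Now suppose $m+b\ge1$, and set
\begin{equation}\label{eq:Y}
Y:=V^{-k}\prod_{i\in F\cup B}u_i=\frac K{WV^ku_j\prod_{i\in L}u_i}.
\end{equation}
We show that $Y\asymp\sigma^{b/2}$. By \eqref{eq:pa}, \eqref{eq:rep}, and $\|\xi\|^2\le C\sigma$,
\begin{equation}\label{eq:Yup}
Y\le C\sigma^{b/2}\qquad\text{whenever }\tau\le\tau_\delta\text{ and }V\le1 .
\end{equation}
Differentiate the second expression in \eqref{eq:Y}, using $h=\|r\|^2+\sum_{i\in L\cup\{j\}}a_i/(Zu_i)$:
\begin{equation}\label{eq:Ymono}
(\log Y)'=\frac{k\|r\|^2}V+\sum_{i\in L\cup\{j\}}\frac1{u_i}\Big(\frac{ka_i}{VZ}-u_i'\Big)
=\frac{k\|r\|^2}V+O_\delta(\tau^{-1-\nu}).
\end{equation}
The last equality holds for $C_\delta\le\tau\le\tau_\delta$. It follows from \eqref{eq:linear} and \eqref{eq:VZ}, because $u_i\ge c_\delta\tau$ on $L\cup\{j\}$ in that range.

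Take $\delta=\frac12$. Choose $\bar\tau$ so large that on $[\bar\tau,\tau_{1/2}]$ we have \eqref{eq:Ymono}, $V\le1$, $k/2\le VZ\le2k$, and $u_i\asymp\tau$ on $L$. Then $u_i\asymp V$ on $S$, so $Y\asymp\prod_{i\in N\cup B}u_i$. In particular $Y(\bar\tau)\asymp1$. The error in \eqref{eq:Ymono} is integrable, so
\[
Y\asymp\widetilde Y:=\exp\int_{\bar\tau}^\tau\frac{k\|r\|^2}V\,d\tau\ge1 .
\]
If $b=0$, this and \eqref{eq:Yup} give $Y\asymp1$.

If $b\ge1$, multiply \eqref{eq:pb} and \eqref{eq:pc} by $Z$:
\[
\sum_{i\in B}\frac1{u_i}\le CZ\|r\|+\frac C{u_j},\qquad \sum_{i\in N}\frac1{u_i}\le C(1+Z\|r\|).
\]
The term $C/u_j$ can be absorbed on the left, since $u_j\ge K/4$ while $u_i\le C\sqrt K$ on $B$. Thus $Y\ge c(Z\|r\|)^{-b}$ when $Z\|r\|\le1$. The same holds when $Z\|r\|>1$, because $Y\ge c$. Consequently
\[
(\log\widetilde Y)'\ge c(Z\|r\|)^2\sigma'\ge c\,\widetilde Y^{-2/b}\sigma' .
\]
Since $\sigma(\bar\tau)\le C$, integration gives $\widetilde Y^{2/b}\ge c\sigma$. With \eqref{eq:Yup}, this proves $Y\asymp\sigma^{b/2}$.

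By \eqref{eq:Y}, it follows that $Z^k\asymp\tau^m\sigma^{b/2}$. As $\sigma'=1/Z$, we obtain $(\sigma^{1+b/(2k)})'\asymp\tau^{-m/k}$. Therefore
\[
Z\asymp\tau^{m/k}\Big(1+\int_{\bar\tau}^\tau s^{-m/k}\,ds\Big)^{b/(2k+b)} .
\]
The bracket has order $\tau^{1-m/k}$, $\log\tau$, or $1$ when $m<k$, $m=k$, or $m>k$, respectively. These are the three cases of the claim.
\end{proof}

\subsection{Escape from the plateau}

Write $Z_*=Z(\tau_{1/2})$ and $\sigma_*=\sigma(\tau_{1/2})$. By Lemma~\ref{lem:growth},
\begin{equation}\label{eq:star}
t(\tau_{1/2})=\int_0^{\tau_{1/2}}Z\,d\tau\asymp KZ_*\asymp K^\alpha(\log K)^\kappa,\qquad \sigma_*\ge cK/Z_* .
\end{equation}

\begin{lemma}[Crossing the plateau loss]\label{lem:escape}
For some fixed $\delta$ and all large $K$, we have $t(\tau_\delta)\le C_\delta KZ_*$ and $\phi(\tau_\delta)\le-1/(KZ_*)$.
\end{lemma}

\begin{proof}
Let $\delta\le\frac14$. We first show that
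\begin{equation}\label{eq:window}
Z\le CZ_*\big(\log(1/\delta)\big)^{b/(2k)}\qquad\text{on }[\tau_{1/2},\tau_\delta],
\end{equation}
with $C$ independent of $\delta$. For $m=b=0$ this is \eqref{eq:flat}. Otherwise, as $K\to\infty$ with $\delta$ fixed, Lemma~\ref{lem:wait} gives uniformly on this interval
\[
VZ\to k,\qquad V\to0,\qquad u_i\sim a_i\tau\ \ (i\in L),\qquad u_j\sim K-\gamma\tau .
\]
Hence $Z^k\asymp K^{m-1}u_jY$. By \eqref{eq:Ymono}, $Y\ge\frac12Y(\tau_{1/2})\ge c\sigma_*^{b/2}$. Together with \eqref{eq:Yup} and $Z_*^k\asymp K^m\sigma_*^{b/2}$, this gives
\[
c\Big(\frac{K-\gamma\tau}K\Big)^{1/k}\le\frac Z{Z_*}\le C\Big(\frac\sigma{\sigma_*}\Big)^{b/(2k)} .
\]
The left inequality and \eqref{eq:star} imply
\[
\sigma\le\sigma_*+\frac{CK}{Z_*}\int_{\tau_{1/2}}^{\tau_\delta}\frac{d\tau}{K-\gamma\tau}\le C\sigma_*\log(1/\delta).
\]
The right inequality now proves \eqref{eq:window}, and hence the bound on $t(\tau_\delta)$.

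Lemma~\ref{lem:compare}, started at time $\frac12\tau_{1/2}$ where $V\asymp1/Z_*$, gives $\phi(\tau_{1/2})\le C/(KZ_*)$. On $[\tau_{1/2},\tau_\delta]$ we have $u_j'\le-\gamma/2$. By \eqref{eq:diss},
\[
-\phi'=Z\|Jg\|^2\ge Zx^2(u_j')^2\ge\frac\gamma{2Z}\Big(\frac1{u_j}\Big)' .
\]
On this interval $1/u_j$ increases by at least $c/(\delta K)$. Thus
\[
KZ_*\,\phi(\tau_\delta)\le C-\frac c{\delta\,(\log(1/\delta))^{b/(2k)}},
\]
which is at most $-1$ for small enough $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\gamma\le0$, then $a\ge0$, so every $\pi\in\mathcal P$ minimizes $f$ on $\Sigma$. Lemma~\ref{lem:compare} gives $Kx\le(n+3)\sum_{i\neq j}\pi_i/w_i$ at all times.

Let $\gamma>0$. At any point of $\Sigma$ with $\phi\le0$,
\[
|\phi|+\tfrac12\|r\|^2=-\ip ap\le\gamma x,
\qquad\text{so}\qquad g_j-\bar g=-\gamma+O(\sqrt x).
\]
Hence there is $x_0>0$ such that $\|Jg\|\ge\gamma x/2$ whenever $\phi\le0$ and $x\le x_0$. This proves $\theta_*>0$. For $\theta<\theta_*$, the compact set $\{\phi\le0,\ x_0\le x\le\theta\}$ contains no stationary point. Therefore
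\[
\|Jg\|\ge cx\ge c|\phi|/\gamma\qquad\text{on }\{\phi\le0,\ x\le\theta\}.
\]
By \eqref{eq:diss}, $\frac d{dt}|\phi|^{-1}\le-c$ from time $t(\tau_\delta)$ until recovery. Lemma~\ref{lem:escape} then gives $T_\theta\le CKZ_*$.

Conversely, $x\le C/K$ on $[0,\tau_{1/2}]$. So $T_\theta\ge t(\tau_{1/2})$ for every fixed $\theta$ and large $K$. At that time $x=1/(Z_*u_j)\asymp1/(KZ_*)$. All the claims now follow from \eqref{eq:star}.
\end{proof}

\section{Leading constants and larger thresholds}\label{sec:cascade}

To reach a larger threshold, the router may have to pass several plateaus. We describe them for any proper set $U\ni j$ of suppressed experts. Let $n_0=n-|U|$, and let the positive weights $w_1,\dots,w_n$ sum to one on $U$ and also on its complement. Take
\[
p_i(0)=\epsilon w_i,\ \ u_i(0)=K/w_i\quad(i\in U),\qquad
p_i(0)=(1-\epsilon)w_i,\ \ u_i(0)=1/w_i\quad(i\notin U).
\]
The conserved product is now $K^{|U|}/W$.

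\subsection{The limiting path and its connecting orbits}

Set $s_0=0$, with $\zeta_i(0)=1/w_i$ on $U$ and $\zeta_i(0)=0$ elsewhere. Given $\zeta(s_\ell)\geq0$, let $A_\ell=\{i:\zeta_i(s_\ell)=0\}$. Let $\pi^\ell$ minimize $f$ on $\Sigma_{A_\ell}$, with support $S_\ell$ of size $k_\ell$. Let $a^\ell$ be the value of $g-\bar g\one$ at $\pi^\ell$. It vanishes on $S_\ell$ and is nonnegative on $A_\ell$. Continue the path by
\[
\zeta(s)=\zeta(s_\ell)+(s-s_\ell)a^\ell
\]
up to the last time $s_{\ell+1}$ at which this vector is nonnegative. If $s_{\ell+1}<\infty$, then $A_{\ell+1}$ contains $S_\ell$ and an index with $a_i^\ell<0$, so $f(\pi^{\ell+1})<f(\pi^\ell)$. The construction therefore ends at a stage $\bar\ell$ with $s_{\bar\ell+1}=\infty$, and $\pi^{\bar\ell}$ is a global minimizer. If $\bar\ell=0$, Lemma~\ref{lem:compare} excludes recovery for small $\epsilon$. Assume $\bar\ell\ge1$.

Call a stage $\ell<\bar\ell$ \emph{regular} if the following conditions hold:
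\begin{enumerate}
\item the experts in $S_\ell$ are affinely independent, and $a_i^\ell\ne0$ for all $i\notin S_\ell$;
\item $A_{\ell+1}\setminus S_\ell$ consists of a single index.
\end{enumerate}
By the first condition, $\pi^\ell$ is an isolated stationary point and the only minimizer on $\Sigma_{A_\ell}$. Since $a_i^\ell$ is an affine function of $E_i$, the experts in $A_{\ell+1}$ are also affinely independent. Thus $\pi^{\ell+1}$ is unique as well.

\begin{lemma}[Uniqueness of the connecting orbit]\label{lem:orbit}
At a regular stage there is, up to time shifts, at most one nonconstant orbit in $\Sigma_{A_{\ell+1}}$ that tends to $\pi^\ell$ as $t\to-\infty$. It tends to $\pi^{\ell+1}$ as $t\to\infty$.
\end{lemma}

\begin{proof}
The support of such an orbit contains $S_\ell$, and its loss is below $f(\pi^\ell)$. Its support is therefore $A=A_{\ell+1}$, and Lemma~\ref{lem:compare} gives the forward limit.

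Take two such orbits, discard the indices outside $A$, and normalize $\prod u_i=\prod\tilde u_i=1$. As $t\to-\infty$, the coordinates in $S_\ell$ tend to zero and the remaining one tends to infinity. Given $\beta>0$, we can thus start both orbits arbitrarily far in the past, at points where the remaining coordinates agree and $\|u-\tilde u\|\le\beta$.

Run each orbit in its own clock $\tau$. By affine independence and Lemma~\ref{lem:clock}, we can write $u-\tilde u=E\chi-\lambda\one$, with $\|\chi(0)\|\le C\beta$ and $\chi'=E^\top(p-\tilde p)$. The arithmetic--geometric mean inequality gives $\ip p{\tilde u}=Z^{-1}\sum_i\tilde u_i/u_i\ge|A|/Z=\ip pu$, and likewise $\ip{\tilde p}u\ge\ip{\tilde p}{\tilde u}$. Hence
\[
\tfrac12(\|\chi\|^2)'=\ip{p-\tilde p}{u-\tilde u}\le0 .
\]
The products are equal, so $u-\tilde u$ has a nonnegative entry and a nonpositive entry. This gives $|\lambda|\le C\|\chi\|$, and so $\|u-\tilde u\|\le C\beta$ at all later times. Each orbit therefore lies in the closure of the other. Taking closures adds only the two stationary endpoints, so the orbits coincide.
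\end{proof}

\subsection{Exact recovery-time asymptotics}

\begin{theorem}[Recovery through several plateaus]\label{thm:cascade}
Suppose all stages $\ell<\bar\ell$ are regular. Then the orbits of Lemma~\ref{lem:orbit} exist. Let $\theta_\ell$ be the supremum of $p_j$ on the orbit from $\pi^\ell$ to $\pi^{\ell+1}$, and set
\[
M_\ell=\int_{s_\ell}^{s_{\ell+1}}\bigg(\frac{W\prod_{i\notin S_\ell}\zeta_i(s)}{\prod_{i\in S_\ell}\pi_i^\ell}\bigg)^{1/k_\ell}ds>0 .
\]
If $\max\{0,\theta_0,\dots,\theta_{\ell-1}\}<\theta<\theta_\ell$, then
\begin{equation}\label{eq:cascade}
T_\theta(\epsilon)\sim\sum_{i=0}^{\ell}M_i\,\epsilon^{-n_0/k_i}.
\end{equation}
If $\theta$ exceeds every $\theta_\ell$, then $T_\theta=\infty$ for small $\epsilon$.
\end{theorem}

\begin{proof}
\emph{The slow limit.} Put $s=\tau/K$ and $\hat u=u/K$, and let $\pi(s)=\pi^\ell$ on $[s_\ell,s_{\ell+1})$. The conserved product gives
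\begin{equation}\label{eq:small}
1/Z\le\min_iu_i\le CK^{|U|/n}=o(K).
\end{equation}
With $\chi=\int_0^sE^\top(p-\pi)\,ds$, we have $\hat u-\zeta=E\chi-\lambda\one+O(1/K)$ for a scalar function $\lambda$. Since $\ip\pi\zeta=0$ and $p,\pi,\hat u,\zeta$ are nonnegative,
\[
\frac12\frac d{ds}\|\chi\|^2=\ip{p-\pi}{\hat u-\zeta}+O(1/K)\le\frac n{KZ}+O(1/K)=o(1).
\]
So $\chi\to0$ on bounded intervals. Also $\lambda\to0$, because $\min_i\hat u_i\to0=\min_i\zeta_i$. Thus $\hat u\to\zeta$ locally uniformly, and $p_i=1/(KZ\hat u_i)\to0$ uniformly on compact sets where $\zeta_i>0$. Lemma~\ref{lem:compare}, started at $s_\ell$, gives $f(p)\le f(\pi^\ell)+o(1)/(s-s_\ell)$. Hence $p\to\pi^\ell$ locally uniformly on $(s_\ell,s_{\ell+1})$.

\emph{The plateaus.} Choose small disjoint closed balls $\mathcal B_\ell$ around the points $\pi^\ell$, on which $p_i\ge\pi_i^\ell/2$ for $i\in S_\ell$. For $\ell<\bar\ell$, require that $\mathcal B_\ell$ contain no other stationary point. For these $\ell$, let $I_\ell$ be the maximal time interval on which $p\in\mathcal B_\ell$ and which contains the slow time $(s_\ell+s_{\ell+1})/2$. In slow time its endpoints tend to $s_\ell$ and $s_{\ell+1}$. Substituting $u_i=1/(Zp_i)$ for $i\in S_\ell$ in the conserved product gives
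\[
\frac{dt}{ds}=KZ=K^{n_0/k_\ell}\bigg(\frac{W\prod_{i\notin S_\ell}\hat u_i}{\prod_{i\in S_\ell}p_i}\bigg)^{1/k_\ell}.
\]
The bracket is bounded on $I_\ell$. By dominated convergence, $I_\ell$ lasts $(M_\ell+o(1))K^{n_0/k_\ell}$ in the original time $t$.

\emph{The transitions.} Let $t_\ell$ be the right endpoint of $I_\ell$. It suffices to prove the theorem along subsequences on which every $p(t_\ell)$ converges. Then $p(t_\ell+\cdot)$ converges locally uniformly to an orbit, which lies in $\Sigma_{A_{\ell+1}}$ by the first step. This orbit starts on the boundary of $\mathcal B_\ell$ and stays in $\mathcal B_\ell$ at all negative times. By \eqref{eq:diss} its backward limit points are stationary, so it tends to $\pi^\ell$ as $t\to-\infty$. It is thus the orbit of Lemma~\ref{lem:orbit}.

For any $\beta>0$, it follows that $f(p)\le f(\pi^{\ell+1})+\beta$ from a bounded time after $t_\ell$ onward. By \eqref{eq:small}, a bounded time is $o(1)$ in the slow clock. The mass outside $A_{\ell+1}$ remains $o(1)$ until the next midpoint. If $\ell+1=\bar\ell$, it remains $o(1)$ forever, because for $s\ge s_{\bar\ell}$ Lemma~\ref{lem:compare} gives
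\[
\ip{p}{\hat u(s_{\bar\ell})}\le(n+3)\ip{\pi^{\bar\ell}}{\hat u(s_{\bar\ell})}=o(1).
\]
For small $\beta$, uniqueness of $\pi^{\ell+1}$ keeps $p$ in $\mathcal B_{\ell+1}$ during this period. So each transition has bounded duration and follows the connecting orbit up to $o(1)$. The same argument covers the segment before $I_0$. Its limiting trajectory has support $A_0$, so $p_j=0$ on it, and it converges to $\pi^0$.

\emph{The threshold.} We have $\pi_j^0=0$ and $\pi_j^i\le\theta_{i-1}$. For $\theta$ as in \eqref{eq:cascade}, choose the balls so that $p_j<\theta$ on $\mathcal B_0,\dots,\mathcal B_\ell$. Then $p_j<\theta$ up to $t_\ell$, and the next orbit exceeds $\theta$ in bounded time. Hence $T_\theta=t_\ell+O(1)$, which gives \eqref{eq:cascade}. If $\theta$ exceeds every $\theta_\ell$, the same choice for all the balls gives $p_j<\theta$ forever.
\end{proof}

The proof of \eqref{eq:cascade} uses regularity only through stage $\ell$. In particular, let $U=\{j\}$ and $\gamma>0$. Suppose $N$ and $B$ are empty and the experts in $S$ are affinely independent. In the first stage, $\zeta_j=1-\gamma s$ and $\zeta_i=a_is$ on $L$. For $0<\theta<\theta_0$ we obtain
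\[
T_\theta(\epsilon)\sim\operatorname{Beta}\Big(\frac{n-1}k,1+\frac1k\Big)\bigg(\frac{W\prod_{i\in L}a_i}{\prod_{i\in S}\pi_i}\bigg)^{1/k}(\gamma\epsilon)^{-(n-1)/k}.
\]
For $n=2$ this is $1/(2\gamma\epsilon)$, in agreement with \cite[Corollary 5.4]{xu}. For the triangle with $y=(0.35,-0.2)$, $j=2$, and $w_1=w_3=\frac12$, it gives $T_\theta\sim\frac{10}{147}\epsilon^{-2}$ for every $\theta\in(0,0.35)$.

\section{Recovery under arbitrary gradient signals}\label{sec:signals}

We now let $g(t)$ in \eqref{eq:flow} be any locally integrable signal, as in \cite[Section 5]{xu}. Bounds on $g$ are understood to be uniform in $\epsilon$.

\subsection{Fixed complementary weights}

\begin{proposition}[Range of recovery exponents]\label{prop:range}
Assume \eqref{eq:init} and let $g$ be bounded. For $\theta\in(0,1)$ and small $\epsilon$, we have $T_\theta\ge c/\epsilon$. If also $\bar g-g_j\ge\beta$ before $T_\theta$, for a fixed $\beta>0$, then $T_\theta\le C\epsilon^{-(n-1)}$.
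\end{proposition}

\begin{proof}
While $u_j\ge K/2$, we have $\prod_{i\ne j}u_i\le2/W$ and hence $Z\ge c$. During this period $x\le C/K$ and $|\dot u_j|\le C$, so it lasts at least $cK$ and precedes recovery. Under the second hypothesis, $u_j'\le-\beta$, so $\tau\le K/\beta$ before recovery. Then every $u_i$ is at most $CK$. The conserved product gives $u_i\ge cK^{2-n}$, so $Z\le CK^{n-2}$. Now integrate $dt=Z\,d\tau$.
\end{proof}

Both bounds are attained by the planar examples after Theorem~\ref{thm:main}. Unlike \cite[Corollary 5.3]{xu}, the upper bound needs no condition on the covariance among the other experts.

\subsection{Arbitrary initial states and trainable experts}

Recovery can be faster if the other initial probabilities also depend on $\epsilon$, but it still takes a power of $1/\epsilon$.

\begin{theorem}[Harmonic lower bound]\label{thm:harmonic}
For any interior initial state and any $T$, put $G=\int_0^T(\max_ig_i-\min_ig_i)\,dt$. Then
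\begin{equation}\label{eq:harm}
p_j(0)\ge\frac1n\Big[e^n\Big(n+G+\frac1{p_j(T)}\Big)\Big]^{-H_{n-1}},
\end{equation}
and the same holds with $p_j(0)$ and $p_j(T)$ exchanged. In particular, bounded signals have $T_\theta\ge c\,\epsilon^{-1/H_{n-1}}$ whenever $p_j(0)=\epsilon$ is small. For every $\theta\in(0,1)$, suitable initial states and signals with $\max_i|g_i|\le1$ attain this order.
\end{theorem}

\begin{proof}
Let $X=n+G+1/p_j(T)$ and $\lambda=n+\log X$. Let $t_i$ be the first time in $[0,T]$ at which $p_i\ge1/X$, with $t_i=\infty$ if there is none. Then $t_j\le T$. Relabel the experts so that $0=t_1\le t_2\le\dots\le t_n$ and expert $1$ has the largest initial probability. Up to time $\min\{t_i,T\}$, the logit $q_i$ moves by at most $G/X\le1$.

Let $\bar q_\ell$ be the mean of $q_1(0),\dots,q_\ell(0)$, and take $\ell<j$. At time $t_{\ell+1}$, each of the last $n-\ell$ logits has moved by at most one. The logit sum is conserved, so the mean of the first $\ell$ has moved by at most $(n-\ell)/\ell$. At that time $q_{\ell+1}\ge\log Z-\log X$, and $\log Z$ is at least this mean. Hence
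\[
q_{\ell+1}(0)\ge\bar q_\ell-\lambda,\qquad \bar q_{\ell+1}\ge\bar q_\ell-\frac\lambda{\ell+1}.
\]
Summing gives $q_j(0)\ge q_1(0)-\lambda H_{n-1}$. Since $p_1(0)\ge1/n$, this is \eqref{eq:harm}. Reversing time and the sign of $g$ exchanges the endpoints.

For sharpness, let $j=n$ and let $\lambda$ now be a free parameter. Take $q_1(0)=0$ and $q_{\ell+1}(0)=\bar q_\ell-\lambda=-\lambda H_\ell$. Choose $\lambda$ so that $p_n(0)=\epsilon$, which gives $e^\lambda\asymp\epsilon^{-1/H_{n-1}}$. Suppose the first $\ell$ logits all equal $\bar q_\ell$ and the others have their initial values. Apply the signal
\[
g_i=\frac{p_{\ell+1}}{\ell p_1}\ \ (i\le\ell),\qquad g_{\ell+1}=-1,\qquad g_i=0\ \ (i>\ell+1).
\]
Then $\bar g=0$, the first $\ell$ logits stay equal, and those after $\ell+1$ do not move. The gap $D=q_1-q_{\ell+1}$ starts at $\lambda$ and satisfies $\dot D\le-p_{\ell+1}\le-e^{-D}/n$ while it is positive. It closes within time $ne^\lambda$, and the first $\ell+1$ logits then equal $\bar q_{\ell+1}$. After $n-1$ stages the router is uniform. The constant signal $(0,\dots,0,-1)$ then reaches any remaining threshold in a time independent of $\epsilon$.
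\end{proof}

Thus the hypothesis $\Gamma_j\asymp x^\alpha$ of \cite{xu} cannot hold as $\epsilon\downarrow0$ with bounded gradients if $\alpha<1/H_{n-1}$. This includes the logarithmic case. With fixed complementary weights, it cannot hold for any $\alpha<1$.

\begin{corollary}[Polynomial floor with trainable experts]
Couple \eqref{eq:flow} with $\dot E_i=-\eta p_i(E^\top p-y)$, where $0<\eta\le1$. For every fixed finite initialization there is $c>0$, independent of $\eta$, such that $p_i(t)\ge c\,\eta^{H_{n-1}}$ for all $i$ and $t$.
\end{corollary}

\begin{proof}
Let $R=E^\top p-y$. Theorem 4.2 of \cite{xu} and its proof give $\int_0^\infty\|R\|\,dt\le n\|R(0)\|/\eta$ and $\|E(t)\|_{\rm op}\le\|E(0)\|_{\rm op}+n\|R(0)\|$. Since $g=ER$, we have $G\le C/\eta$ on every horizon. Apply \eqref{eq:harm} to each expert, with the endpoints exchanged.
\end{proof}

\section{Discussion and conclusions}

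For fixed experts and square loss, the order of the recovery time is determined by a projection and a linear program. The sign of the suppressed expert's advantage decides whether it recovers. The exponent depends on the other experts: as unfavorable experts lose logit value, the conserved sum passes it to the $k$ active ones, which then pull further ahead. In the nondegenerate case, each additional unfavorable expert adds $1/k$ to the exponent.

Some cases remain open. For degenerate geometries, the matching upper bound is proved only for $\theta<\theta_*$, and we do not identify the leading constant. Theorem~\ref{thm:cascade} excludes ties in the limiting path and the critical thresholds $\theta_\ell$. We do not know whether the floor $\eta^{H_{n-1}}$ is sharp for trainable experts. All results concern continuous-time flow on free logits, and we make no claim about shared router parameters or adaptive optimizers.

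\end{document}
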